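# The minimax risk for the multivariate extremal index function under finite-horizon mixing

Claude

*Autonomous unpublished manuscript*

The limit theory of extremes only requires mixing at thresholds that are exceeded a bounded number of times in the observation window. We show that this does not support inference on the multivariate extremal index function. Under the conditions of Robert (2008), as stated, no estimator has a guaranteed rate of convergence, even for ergodic sequences. We then assume that exceedances are mixing in windows of length $m$ at thresholds exceeded about $T(m)$ times, where $T$ is concave, unbounded and small enough for the bias to be negligible. Under moment, bias and smoothness conditions, and a bound $\sigma^2$ on a variance parameter, we prove that the minimax mean squared error at a fixed point is asymptotic to $\sigma^2/\nu_n$, where $\nu_n=2\int_{n/2}^nT(y)y^{-1}\,dy$. For slowly varying $T$, we have $\nu_n\sim T(n)\ln4$. The bound is attained by combining blocks estimators whose thresholds are lowest in the middle of the sample.

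## 1. Introduction

Extreme values of a time series tend to occur in clusters, and little independence is needed to describe this. Leadbetter's condition $D$ [8] and the condition $\Delta$ of [6] restrict a window of length $m$ only through events of probability $O(1/m)$. An estimator, however, has to use a growing number of exceedances. The purpose of this paper is to determine how accurately clustering can be estimated when mixing is assumed only up to a given number of exceedances per window.

Let $(X_t)$ be a strictly stationary sequence in $\mathbb R^d$ with continuous marginal distribution functions $F_i$, and let $U_{t,i}=1-F_i(X_{t,i})$. Inequalities between vectors are componentwise, $|x|=\sum_i|x_i|$, $\mathbf 1=(1,\dots,1)$, and $e_i$ is the $i$th unit vector. For $v,x\in[0,\infty)^d$, define

$$E_t(v)=\bigcup_{i=1}^d\{U_{t,i}<v_i\},\qquad N_m(x)=\sum_{t=1}^m1_{E_t(x/m)}.$$

We always assume that there are functions $\ell$ and $\tilde\ell$, homogeneous of order one, such that

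$$P(N_m(x)=0)\to e^{-\ell(x)},\qquad \mathbb EN_m(x)\to\tilde\ell(x)\qquad(m\to\infty).$$

They are non-decreasing, and satisfy $\ell\le\tilde\ell$ and $\max_ix_i\le\tilde\ell(x)\le|x|$. The ratio $\theta=\ell/\tilde\ell$ is the *multivariate extremal index function* of Nandagopalan [9].

Robert [10] introduced two blocks estimators of $\theta$, based on $k_n$ blocks of length $r_n$. His Theorem 4.1 states that they are asymptotically normal at rate $\sqrt{k_n}$ under a condition weaker than strong mixing. This condition bounds the mixing coefficients of a window only at thresholds which each component exceeds at most once on average. The univariate theory is more developed [1, 11, 13], but it works with mixing over the whole sample. For example, [11] imposes it at the threshold used by the estimator and [1] imposes it above a fixed quantile. We know of no lower bound, and no optimal estimator, for the assumptions that lie between these two kinds.

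We prove three results.

1. Under the conditions of [10], every sequence of estimators fails to achieve any prescribed rate for some ergodic sequence. Theorem 4.1 of [10] is therefore not valid as stated.
2. Asymptotic normality of Robert's first estimator is restored when the mixing condition covers the thresholds that it uses. Moments of order $p>2$ then suffice, in place of moments of order greater than $4d$.
3. Suppose that mixing holds up to $T(m)$ exceedances in windows of length $m$. Under the regularity and growth conditions of Section 4, we find the minimax risk with its exact constant. This is our main result. The effective number of exceedances is $\nu_n$, which exceeds $T(n)$ by a factor of up to $\ln4$.

It is known that independence of small subfamilies does not imply a central limit theorem; see Janson [7] and Bradley and Pruss [2]. Our examples are in this spirit, but they must have the correct local distribution at all thresholds simultaneously. They are built from point sets that remain well separated at every scale. The constant $\ln4$, and the idea of producing such sets by repeated bisection, go back to de Bruijn and Erdős [3]. They showed that if $g_m$ is the smallest gap between the first $m$ terms of a sequence on a circle of unit length, then the largest possible value of $\liminf mg_m$ is $1/\ln4$. Perturbing a model only at high levels is a device familiar from Hall and Welsh [5].

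Section 2 introduces the mixing condition and a family of examples. Section 3 defines the estimators and Section 4 states the results. Section 5 contains the proofs and Section 6 discusses their scope.

## 2. Mixing over a finite horizon

For $z\in[0,\infty)^d$ and a window length $m$, let $\mathcal F_{a,b}$ be the $\sigma$-algebra generated by the events $E_t(x/m)$ with $a\le t\le b$ and $0\le x\le z$. Define

$$\alpha_{m,l}(z)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{1,t},\ B\in\mathcal F_{t+l,m},\ 1\le t\le m-l\},$$

$$\operatorname{bias}_m(z)=\sup_{0\le x\le z}\big(|P(N_m(x)=0)-e^{-\ell(x)}|+|\mathbb EN_m(x)-\tilde\ell(x)|\big).$$

Let $r_n\to\infty$, $r_n=o(n)$ and $k_n=\lfloor n/r_n\rfloor$. In this notation, the conditions of [10] are the following.

**(C1)** We have $\theta>0$. For all non-zero $x,x'$, the condition $\Delta$ holds jointly for the events $E_t(x/m)$ and $E_t(x'/m)$. Moreover, for some $\Delta$-separating sequence $h_m=o(m)$, the numbers of times $t\le h_m$ at which only the first event, only the second, or both occur have a joint limit law, given that their sum is positive.

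**(C2)** There are $\rho>4d$, $\omega>(4d-1)\rho/(\rho-4d)$ and $C$ such that, for all $m\ge l\ge1$ and $x,x'\in[0,1]^d$,

$$\mathbb E|N_m(x)-N_m(x')|^\rho\le C|x-x'|,\qquad\alpha_{m,l}(\mathbf 1)\le Cl^{-\omega}.$$

There is also a sequence $l_n=o(r_n^{2/\rho})$ with $nr_n^{-1}l_n^{-\omega}\to0$.

**(C3)** (i) $\sqrt{k_n}\operatorname{bias}_{r_n}(\mathbf 1)\to0$. (ii) The functions $\ell$ and $\tilde\ell$ are differentiable on $(0,1)^d$, with derivatives that extend continuously to $[0,1]^d$.

The estimators use the events $E_t(x/r_n)$, $t\le n$. Their dependence is measured by $\alpha_{n,l}(nx/r_n)$, whereas (C2) only bounds $\alpha_{n,l}(\mathbf 1)$. To interpolate between the two, we let the argument of $\alpha_{m,l}$ grow with $m$.

**Definition 2.1.** *A horizon function is a concave non-decreasing function $T:[1,\infty)\to[1,\infty)$ with $T(y)/y\to0$. Its effective sample size is*

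$$\nu_n=2\int_{n/2}^n\frac{T(y)}y\,dy.$$

Let $T'$ be the right derivative. By concavity, $T(y)-yT'(y)$ is non-decreasing, and it is eventually positive because $T(y)/y\to0$. Thus $T(y)/y$ is eventually strictly decreasing, and for large $n$,

$$T(n)\le\nu_n\le T(n)\ln4.$$

If $T(y)=y^\gamma$ with $0<\gamma<1$, then $\nu_n=2\gamma^{-1}(1-2^{-\gamma})n^\gamma$. If $T$ is slowly varying, then $\nu_n\sim T(n)\ln4$.

***Example 2.1.*** Fix an integer $K\ge2$. A marked point $(u,w,\kappa)\in\mathbb R\times(0,\infty)\times\{1,K\}$ has *time* $u$ and *level* $w$. It *covers* the $\kappa$ integers $t$ with $u\le t<u+\kappa$. Given independent point processes $\Xi_1,\dots,\Xi_d$, put

$$X_{t,i}=-\inf\{w:(u,w,\kappa)\in\Xi_i\text{ covers }t\}.\tag{2.1}$$

A point with a small level thus produces a cluster of $\kappa$ large observations.

Suppose that each $\Xi_i$ is a Poisson process with intensity $du\,dw$ and independent marks, a point of level $w$ having mark $K$ with probability $q_i(w)$. If $|q_i(w)-q|\le w$ for all $i$ and $w$, we call (2.1) a *reference sequence* with parameter $q$. We write $\mu_q=1+(K-1)q$.

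For such a sequence, $P(-X_{t,i}\ge w)=e^{-G_i(w)}$, where $G_i(w)=\int_0^w(1+(K-1)q_i(w'))\,dw'$. Hence $U_{t,i}<v$ if and only if $t$ is covered by a point of $\Xi_i$ whose level is less than

$$w_i(v)=G_i^{-1}(-\ln(1-v)),\tag{2.2}$$

where $w_i(v)=\infty$ for $v\ge1$.

**Proposition 2.1.** *A reference sequence has $\tilde\ell(x)=|x|$ and $\theta\equiv1/\mu_q$. It satisfies (C1), and $\alpha_{m,l}(z)=0$ for $l\ge K$. For $\rho\ge1$, $m\ge1$ and $x,x'\in[0,1]^d$,*

$$\operatorname{bias}_m(\mathbf 1)\le c/m,\qquad\mathbb E|N_m(x)-N_m(x')|^\rho\le c|x-x'|,$$

$$\operatorname{Var}N_m(x)\le|x|\Big(\mu_q+\frac{(K-1)^2q(1-q)}{\mu_q}\Big)+\frac cm,$$

*where $c$ depends only on $d$, $K$ and $\rho$.*

The proof is given in Appendix A.

## 3. Construction of the estimators

From now on, $\tau\in(0,1]^d$ is fixed and the quantity to be estimated is $\theta(\tau)$. The margins are unknown.

We first recall Robert's estimator. Take $k$ consecutive blocks of length $r$, and let $N_{r,j}(z)$ be the number of times $t$ in the $j$th block at which $E_t(z/r)$ occurs. Put

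$$\bar A(z)=\frac1k\sum_{j=1}^k1_{\{N_{r,j}(z)=0\}},\qquad\bar N(z)=\frac1k\sum_{j=1}^kN_{r,j}(z).$$

Fix $s\in(0,1)$. Let $\hat x_i/r$ be the $\lceil ks\tau_i\rceil$th smallest of the $kr$ values $U_{t,i}$, and define

$$\tilde\theta_{k,r}=\min\Big(2,\frac{-\ln\bar A(\hat x)}{\bar N(\hat x)}\Big),$$

with the value $2$ if $\bar A(\hat x)\bar N(\hat x)=0$. This is almost surely a function of the componentwise ranks. Apart from the truncation, it is the estimator $\hat\theta^{(1)}_n(\tau)$ of [10], with a normalizing function equal to $1/s$ at $\tau$.

We now combine several such estimators. Fix an integer $J\ge1$ and $s\in(0,1/2]$. Divide the first $2JD$ observations into $2J$ segments of length $D=\lfloor n/(2J)\rfloor$. On each side of the centre, number the segments $1,\dots,J$, moving outwards. Put

$$m_j=(J+j)D,\qquad r^{(j)}=\Big\lceil\Big(1+\frac1J\Big)\frac{s\,m_j}{T(m_j)}\Big\rceil,\qquad k^{(j)}=\Big\lfloor\frac D{r^{(j)}}\Big\rfloor-1.$$

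In each of the two segments numbered $j$, compute $\tilde\theta_{k^{(j)},r^{(j)}}$ from its first $k^{(j)}r^{(j)}$ observations, using their own ranks. Call the results $\tilde\theta_j^-$ and $\tilde\theta_j^+$, and define

$$\theta^*_n=\frac{\sum_{j=1}^Jk^{(j)}(\tilde\theta_j^-+\tilde\theta_j^+)}{2\sum_{j=1}^Jk^{(j)}}.$$

The reason for these choices is that two segments with numbers $i\le j$ lie in a window of length $m_i$. The mixing condition will therefore apply to every pair of segments, although it need not apply to all of them together. A central segment is closer to the others, so it can use a lower threshold.

## 4. Main results

We begin with the conditions of [10].

**Theorem 4.1.** *Let $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ be any sequence of estimators and let $a_n>0$ tend to zero. There is an ergodic stationary sequence in $\mathbb R^d$, with continuous margins, such that:*

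(i) *(C1), (C2) and (C3) hold for every sequence $(r_n)$ with $r_n=o(n)$ and $n=o(r_n^3)$;*

(ii) *$\alpha_{m,l}(\mathbf 1)=0$ for all $m\ge l\ge2$;*

(iii) *$(\hat\theta_n-\theta(\tau))/a_n$ is not bounded in probability.*

Taking either estimator of [10] and $a_n=k_n^{-1/2}$ gives a counterexample to Theorem 4.1 of that paper. The failure comes from the restricted range of thresholds in (C2). It does not concern the three examples treated there, which are geometrically strongly mixing.

We next formulate the conditions for our positive results. Fix a horizon function $T$ and constants $p>2$, $\omega>p/(p-2)$, $\beta\in(0,1]$, $\sigma>0$ and $C>0$. When $\theta$ is differentiable at $\tau$, put

$$B_m(s)=\theta(\tau)N_m(s\tau)+\tilde\ell(\tau)\sum_{i=1}^d\partial_i\theta(\tau)N_m(s\tau_ie_i).$$

***Condition (H).*** *For all $m\ge l\ge1$:*

**(H1)** $\alpha_{m,l}(T(m)\tau)\le Cl^{-\omega}$.

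**(H2)** $\mathbb E[N_m(\tau)^p]\le C$.

**(H3)** $\operatorname{bias}_m(\tau)\le Cm^{-\beta}$.

**(H4)** *$\theta$ is differentiable at $\tau$, and $|\theta(x)-\theta(\tau)-\nabla\theta(\tau)'(x-\tau)|\le C|x-\tau|^2$ on $(0,\infty)^d$.*

**(H5)** $\operatorname{Var}B_m(s)\le s(\ell(\tau)+\sigma^2\tilde\ell(\tau)^2)+Cm^{-\beta}$ *for $0<s\le1$.*

Let $\mathcal P$ be the class of laws satisfying (H). Conditions (H2)–(H4) play the roles of the moment, bias and smoothness assumptions of [10].

To interpret (H5), suppose that (C1) and (H2) hold. By Proposition 4.1 of [10], $(N_m(x),N_m(x'))$ has a compound Poisson limit with rate $\ell(x\vee x')$, whose jump distribution is unchanged when $x$ and $x'$ are multiplied by the same constant. By (H2), the covariances converge when $x,x'\le\tau$. Hence there is a number $\sigma_P^2$, not depending on $s$, such that

$$\operatorname{Var}B_m(s)\to s(\ell(\tau)+\sigma_P^2\tilde\ell(\tau)^2).\tag{4.1}$$

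Thus (H5) is a uniform version of $\sigma_P^2\le\sigma^2$. For $d=\tau=1$, $\sigma_P^2$ is $\theta$ times the squared coefficient of variation of the cluster size, as in Corollary 4.3 of [11].

***Example 2.1 (continued).*** Here $B_m(s)=N_m(s\tau)/\mu_q$. Put

$$\sigma_q^2=\frac{(K-1)^2q(1-q)}{\mu_q^3\,|\tau|}.\tag{4.2}$$

By Proposition 2.1, every reference sequence with $\sigma_q^2\le\sigma^2$ belongs to $\mathcal P$, provided that $C$ exceeds a constant depending only on $d,K,p,\omega$.

**Theorem 4.2.** *Suppose that (C1), (C3)(i), (H1) and (H2) hold, and that $\theta$ is differentiable at $\tau$. If $s\in(0,1)$ and $\limsup_nsk_n/T(n)<1$, then*

$$\sqrt{k_n}\,(\tilde\theta_{k_n,r_n}-\theta(\tau))\xrightarrow{D}\mathcal N\Big(0,\ \frac{\sigma_P^2}s+\frac{e^{s\ell(\tau)}-1-s\ell(\tau)}{s^2\tilde\ell(\tau)^2}\Big).$$

In this range, the asymptotic variance of $\tilde\theta_{k_n,r_n}$ is at least $\sigma_P^2/T(n)$. Our main theorem says exactly how much better one can do in the worst case.

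**Theorem 4.3.** *Suppose that $T(n)\to\infty$ and $T(n)=o(n^{2\beta/(2\beta+1)})$. There is $C_0=C_0(d,\tau,p,\omega,\sigma)$ such that, for $C\ge C_0$,*

$$\lim_{n\to\infty}\ \nu_n\,\inf_{\hat\theta_n}\ \sup_{P\in\mathcal P}\mathbb E_P(\hat\theta_n-\theta(\tau))^2=\sigma^2,\tag{4.3}$$

*where the infimum is over all measurable functions of $X_1,\dots,X_n$. The limit is the same if $\mathcal P$ is restricted to sequences with independent components and a finite, but unspecified, range of dependence. Moreover, for fixed $J\ge1$ and $s\in(0,1/2]$,*

$$\limsup_{n\to\infty}\ \nu_n\sup_{P\in\mathcal P}\mathbb E_P(\theta^*_n-\theta(\tau))^2\le(1+1/J)^2(\sigma^2+se^d).\tag{4.4}$$

By a diagonal argument, $\theta^*_n$ attains (4.3) when $J\to\infty$ and $s\to0$ slowly enough. The growth condition on $T$ says that $\sqrt{k_n}r_n^{-\beta}\to0$ when $k_n$ is of order $T(n)$, so it corresponds to (C3)(i). Under this condition, a mean squared error of order $1/k_n$ can be guaranteed over $\mathcal P$ if and only if $k_n=O(T(n))$.

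## 5. Intermediate results and proofs of the theorems

The letter $c$ denotes a constant which may differ between occurrences and which does not depend on $n$ or on the law under consideration.

### 5.1. Upper bounds

We use two inequalities for strongly mixing variables. The first is Davydov's inequality: $|\operatorname{Cov}(\xi,\xi')|\le c\,\alpha^{1-2/p'}\|\xi\|_{p'}\|\xi'\|_{p'}$ for $p'>2$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$.

The second is contained in Theorem 4.1 of Shao and Yu [12]. Let $2<p_1<p_2$ and $\omega>p_1p_2/(2(p_2-p_1))$. If $\xi_1,\dots,\xi_k$ have mixing coefficients at most $Cl^{-\omega}$, then

$$\Big\|k^{-1/2}\sum_{j=1}^k(\xi_j-\mathbb E\xi_j)\Big\|_{p_1}\le c\max_j\|\xi_j\|_{p_2},\tag{5.1}$$

with $c=c(p_1,p_2,\omega,C)$. Since $\omega>p/(p-2)$, we can fix such exponents with $p_1\le3$ and $p_2<p$.

**Lemma 5.1.** *Let $s,\eta\in(0,1]$ satisfy $(1+\eta)s\le1$. Consider a sequence of laws satisfying (H1) and (H2), and integers $k,r\to\infty$, such that:*

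(a) *$(1+\eta)s/r\le T(m)/m$ for some $m\ge kr$;*

(b) *$\sqrt k\operatorname{bias}_r(\tau)\to0$;*

(c) *$\theta(z)=\theta(\tau)+\nabla\theta(\tau)'(z-\tau)+o(|z-\tau|)$ as $z\to\tau$, uniformly along the sequence.*

*Then there are centred variables $Z$, bounded in $L^{p_1}$ and determined by the events $E_t(z/r)$ with $1\le t\le kr$ and $z\le s\tau$, such that*

$$\mathbb E\big(\sqrt k(\tilde\theta_{k,r}-\theta(\tau))-Z\big)^2\to0,\tag{5.2}$$

$$\operatorname{Var}Z=\frac{e^{s\ell(\tau)}-1-2s\ell(\tau)+\operatorname{Var}B_r(s)}{s^2\tilde\ell(\tau)^2}+o(1).\tag{5.3}$$

*If $\operatorname{Var}Z\to V$, then $Z\xrightarrow{D}\mathcal N(0,V)$.*

**Proof.** Put $x=s\tau$. By (a) and (H1), inequality (5.1) applies whenever $\xi_j$ is determined by the events $E_t(z/r)$ with $t$ in the $j$th block and $z\le(1+\eta)x$. By (H2), the corresponding counts $N_{r,j}(z)$ are bounded in $L^p$.

If $(1-\delta)\tau\le z\le(1+\delta)\tau$, then monotonicity and homogeneity give $|\theta(z)-\theta(\tau)|\le2\delta/(1-\delta)$. Hence $\nabla\theta(\tau)$ is uniformly bounded. Let $B_{r,j}$ be the variable $B_r(s)$ computed from the $j$th block, and define

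$$\psi_j=\frac{e^{\ell(x)}1_{\{N_{r,j}(x)=0\}}+B_{r,j}}{\tilde\ell(x)},\qquad Z=-\frac1{\sqrt k}\sum_{j=1}^k(\psi_j-\mathbb E\psi_j).$$

The $\psi_j$ are bounded in $L^p$, so $Z$ is bounded in $L^{p_1}$.

*Step 1: uniform integrability.* We have $\mathbb E\bar N(ze_i)=z$ for $z\in[0,1]$. By the definition of $\hat x_i$,

$$\bar N(ze_i)<x_i\ \text{ for }z\le\hat x_i,\qquad\bar N(ze_i)\ge x_i\ \text{ for }z>\hat x_i.\tag{5.4}$$

Let $\delta_0<\eta$ be a small constant, let $1\le\lambda\le\delta_0\sqrt k$ and put $\delta=\lambda/\sqrt k$. Consider the variables $\bar A(z)$, $\bar N(z)$ and $\bar N(z_ie_i)$ at the two points $z=(1\pm\delta)x$. By (5.1), with probability at least $1-c\lambda^{-p_1}$, they all differ from their means by less than $\delta\min_ix_i$.

On this event, (5.4) gives $(1-\delta)x\le\hat x\le(1+\delta)x$. Monotonicity, homogeneity and (b) then give

$$|\bar A(\hat x)-e^{-\ell(x)}|+|\bar N(\hat x)-\tilde\ell(x)|\le c\delta.$$

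Since $e^{-\ell(x)}\ge e^{-d}$ and $\tilde\ell(x)\ge\max_ix_i$, it follows that $|\tilde\theta_{k,r}-\theta(\tau)|\le c\delta$ if $\delta_0$ is small enough. The error never exceeds $2$. Therefore

$$P(\sqrt k|\tilde\theta_{k,r}-\theta(\tau)|>c\lambda)\le c\lambda^{-p_1}\qquad\text{for all }\lambda\ge1.$$

The square in (5.2) is thus uniformly integrable, and it suffices to prove convergence in probability. We have also shown that $\hat x-x=O_P(k^{-1/2})$.

*Step 2: linearization.* For fixed $h\in\mathbb R^d$ and $z=x+h/\sqrt k$, we have $\mathbb E|N_{r,j}(z)-N_{r,j}(x)|\le|z-x|\to0$. This difference is bounded in $L^p$, so it tends to zero in $L^{p_2}$. By (5.1),

$$(\bar N-\mathbb E\bar N)(z)=(\bar N-\mathbb E\bar N)(x)+o_P(k^{-1/2}).\tag{5.5}$$

This holds uniformly for $h$ in a bounded set. Indeed, cover that set by a finite grid of mesh $\varepsilon$. The function $\bar N$ is monotone, and its mean varies by at most $d\varepsilon/\sqrt k$ over a cell. We apply (5.5) at the grid points and let $\varepsilon\to0$. The same argument applies to $\bar A$ and to $z\mapsto\bar N(z_ie_i)$.

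Using (b) and (5.4), we obtain

$$\begin{aligned}\bar A(\hat x)&=e^{-\ell(\hat x)}+(\bar A-\mathbb E\bar A)(x)+o_P(k^{-1/2}),\\ \bar N(\hat x)&=\tilde\ell(\hat x)+(\bar N-\mathbb E\bar N)(x)+o_P(k^{-1/2}),\\ \hat x_i-x_i&=-(\bar N(x_ie_i)-x_i)+o_P(k^{-1/2}).\end{aligned}$$

A Taylor expansion of $(a,b)\mapsto-b^{-1}\ln a$ gives

$$\tilde\theta_{k,r}=\theta(\hat x)-\frac{e^{\ell(x)}(\bar A-\mathbb E\bar A)(x)+\theta(\tau)(\bar N-\mathbb E\bar N)(x)}{\tilde\ell(x)}+o_P(k^{-1/2}).$$

By scale invariance and (c), $\theta(\hat x)=\theta(\tau)+s^{-1}\nabla\theta(\tau)'(\hat x-x)+o_P(k^{-1/2})$. Since $s^{-1}=\tilde\ell(\tau)/\tilde\ell(x)$, this proves (5.2).

*Step 3: the variance.* By Davydov's inequality,

$$\sum_{j=3}^k|\operatorname{Cov}(\psi_1,\psi_j)|\le c\sum_{h\ge1}(hr)^{-\omega(1-2/p)}\to0.$$

Deleting the last $\lceil\sqrt r\rceil$ observations of the first block changes $\psi_1$ by $O(r^{-1/2})$ in $L^1$, and hence by $o(1)$ in $L^2$. Davydov's inequality then also gives $\operatorname{Cov}(\psi_1,\psi_2)\to0$. Thus $\operatorname{Var}Z=\operatorname{Var}\psi_1+o(1)$.

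Scale invariance implies $\tau'\nabla\theta(\tau)=0$, so $\mathbb EB_{r,1}=\ell(x)+o(1)$. Also, $B_{r,1}=0$ when $N_{r,1}(x)=0$. The two terms in the numerator of $\psi_1$ therefore have covariance $-\ell(x)+o(1)$. The first has variance $e^{\ell(x)}-1+o(1)$. This proves (5.3).

*Step 4: normality.* Fix an integer $g$. Form $g$ groups of $\lfloor k/g\rfloor-1$ consecutive blocks, separated by single blocks. The $O(g)$ omitted blocks are negligible. By Step 3 and (5.1), the normalized group sums have variances tending to $V$ and bounded moments of order $p_1$. By (H1), they are asymptotically independent. For fixed $\lambda$, it follows that

$$\mathbb Ee^{\mathrm i\lambda Z}=\Big(1-\frac{\lambda^2V}{2g}+O(g^{-p_1/2})\Big)^g+o(1).$$

Letting $g\to\infty$ completes the proof. □

**Proof of Theorem 4.2.** Since $k_n\sim n/r_n$, assumption (a) of Lemma 5.1 holds for large $n$ with $m=n$ and a small $\eta$. The result follows from that lemma and (4.1). □

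**Proof of (4.4).** Take any sequence of laws in $\mathcal P$. The numbers $k^{(j)}$ are of order $T(n)$ and the $r^{(j)}$ are of order $n/T(n)$. By (H3), (H4) and the growth condition on $T$, Lemma 5.1 applies to each segment, with $\eta=1/J$ and $m=m_j$. Call the resulting variables $Z_j^\pm$. By (5.3), (H5) and the inequality $e^y-1-y\le y^2e^y$ for $y\ge0$,

$$\operatorname{Var}Z_j^\pm\le\sigma^2/s+e^d+o(1).$$

Consider two distinct segments with numbers $i\le j$. They lie in a window of length $(i+j)D\le m_i$. Since $T(y)/y$ is eventually decreasing, both $s/r^{(i)}$ and $s/r^{(j)}$ are at most $T(m_i)/m_i$. Hence (H1), with $m=m_i$, applies to the two variables $Z$. Each segment ends with at least one unused block, so their distance in time tends to infinity. By Davydov's inequality, their covariance tends to zero. Together with (5.2), this gives

$$\mathbb E(\theta^*_n-\theta(\tau))^2\le\frac{\sigma^2+se^d+o(1)}{2s\sum_jk^{(j)}}.$$

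Put $m_0=JD$. On $[m_{j-1},m_j]$ we have $T(y)/y\le(1+1/J)T(m_j)/m_j$. These intervals cover $[n/2,n]$, except for an interval of length less than $2J$. Therefore

$$2s\sum_{j=1}^Jk^{(j)}=\frac{2+o(1)}{1+1/J}\sum_{j=1}^J\frac{D\,T(m_j)}{m_j}\ge\frac{(1+o(1))\,\nu_n}{(1+1/J)^2}.$$

This proves (4.4), and hence the upper bound in (4.3). □

### 5.2. Lower bounds

We replace the Poisson processes of Example 2.1 by processes whose points are grouped into families, all points of a family sharing one mark. Within the horizon, no two points of a family are ever seen together, so the change is invisible. The whole sample, however, contains few independent marks.

**Lemma 5.2.** *Let $S$ be a positive multiple of a horizon function. Put $f(y)=S(y)/y$ and $g(y)=S(y)-yS'(y)$. Let $y_0>1$ satisfy $g(y_0)>0$, and let $n\ge2y_0$ and $L>0$. There is a time-stationary Poisson process of finite subsets of $\mathbb R\times(0,f(y_0)]$, called families, with the following properties.*

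(a) *The mean measure of all the points is Lebesgue measure.*

(b) *No family has two points in a rectangle $(t,t+y]\times(0,f(y)]$ with $y\ge y_0$.*

(c) *Each family lies in a time interval of length $L$.*

(d) *The expected number of families meeting a time interval of length $D\ge n$ is at most*

$$\Big(1+\frac DL\Big)\frac Dn\cdot2\int_{n/2}^n\frac{S(y)}y\,dy.$$

*If the families receive independent, identically distributed marks, inherited by their points, then the marked points in any rectangle as in (b) form a Poisson process with Lebesgue intensity and independent marks.*

**Proof.** The function $g$ is positive and non-decreasing on $[y_0,\infty)$, and $-f'(y)=g(y)/y^2$. We describe a point of level $f(y)$ by its *label* $y\ge y_0$. Property (a) then asks for the mean measure $g(y)y^{-2}\,du\,dy$.

For $a\in(n/2,n]$, construct nested random lattices $\Lambda_j$, $j\in\mathbb Z$, with spacings $2^ja$, as follows. Let $\Lambda_0$ be a uniform translate of $a\mathbb Z$. For $j<0$, obtain $\Lambda_j$ from $\Lambda_{j+1}$ by inserting midpoints. For $j>0$, obtain $\Lambda_j$ by keeping alternate points of $\Lambda_{j-1}$, the two choices being equally likely.

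Give the points of $\Lambda_j\setminus\Lambda_{j+1}$ the label $y=2^ja$. They have intensity $1/(2y)$ in time. Points with labels at least $y$ lie in a lattice of spacing at least $y$, which gives (b).

Discard the points with labels below $y_0$. Keep each remaining point independently with probability $\min(1,g(y)/g(a))$. Finally, keep only the points with times in $[b,b+L)$. The resulting finite set is a family. Generate such families independently at the points $(a,b)$ of a Poisson process on $(n/2,n]\times\mathbb R$ with intensity

$$\frac{2g(a)}a\,da\,\frac{db}L.$$

Every $y\ge y_0$ equals $2^ja(y)$ for a unique $j$ and a unique $a(y)\in(n/2,n]$, and $da/a=dy/y$. The mean measure obtained so far is therefore

$$\min\{g(y),g(a(y))\}\,y^{-2}\,du\,dy.$$

This is the required measure for $y\le n$. For $y>n$, add an independent Poisson process of one-point families with intensity $(g(y)-g(a(y)))y^{-2}\,du\,dy$. Now (a), (b) and (c) hold.

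The expected number of lattice families meeting an interval of length $D$ is at most $1+D/L$ times

$$2\int_{n/2}^n\frac{g(a)}a\,da=2\int_{n/2}^n\frac{S(a)}a\,da-2(S(n)-S(n/2)).$$

The rate of one-point families per unit time is

$$\int_n^\infty\frac{g(y)}{y^2}\,dy-\sum_{j\ge1}2^{-j}\int_{n/2}^n\frac{g(a)}{a^2}\,da=2f(n)-f(n/2)=\frac{2(S(n)-S(n/2))}n.$$

Adding the two contributions gives (d).

For the last assertion, map each marked family that meets the rectangle to its unique marked point there. The image of a Poisson process under a measurable map is a Poisson process. Its intensity is the product of Lebesgue measure and the mark distribution, by (a). □

***Remark 5.1.*** In terms of labels, and as $J\to\infty$, the estimator $\theta_n^*$ uses the region $|u-n/2|\le\min(n/2,y-n/2)$. Before its restriction in time, each lattice family has almost surely exactly one point in this region. This explains why the upper and lower bounds agree.

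We shall use the following consequence of (2.2). Suppose that each $\Xi_i$ has the same law as for a reference sequence on time strips of length $K$. Then the margins of (2.1) are those of the reference sequence. Suppose that the laws also coincide on

$$(1-K,m]\times(0,w_i(z_i/m)).\tag{5.6}$$

Then the events $E_t(x/m)$, $1\le t\le m$, $x\le z$, have the same joint law as for the reference sequence. We say that the two sequences *agree on $(m,z)$*.

**Proof of the lower bound in (4.3).** Fix an integer $K>2+8\sigma^2|\tau|$, and let $C_0$ be the constant described after (4.2). The function $q\mapsto\sigma_q^2$ vanishes at $0$ and equals $(K-2)/(8|\tau|)>\sigma^2$ at $q=1/(K-1)$. Given $\varepsilon\in(0,1)$, we can thus choose $q_0\in(0,1)$ with $(1-\varepsilon)\sigma^2<\sigma_{q_0}^2<\sigma^2$. Put

$$c_i=(1+\varepsilon)^2\tau_i/\mu_{q_0},\qquad f_i(y)=c_iT(y)/y.$$

Choose $y_0\ge K+1$ so large that $T(y_0)>y_0T'(y_0)$ and that, for all $m\ge y_0-K$ and all $i$,

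$$T(m)<m,\qquad-\ln\Big(1-\frac{\tau_iT(m)}m\Big)\le(1+\varepsilon)\frac{\tau_iT(m+K)}{m+K}.\tag{5.7}$$

Let $I\subset(0,1)$ be a compact interval, with $q_0$ in its interior, on which

$$|q-q_0|\le\min_if_i(y_0),\qquad\mu_q\ge\mu_{q_0}/(1+\varepsilon),\qquad\sigma_q^2\le\sigma^2.$$

None of these choices depends on $n$.

For $q\in I$ and $n\ge2y_0$, define independent processes $\Xi_i$ as follows. At levels up to $f_i(y_0)$, use Lemma 5.2 with $S=c_iT$ and $L=n^2$, and give each family the mark $K$ with probability $q$. At larger levels, use an independent Poisson process with Lebesgue intensity, whose points have mark $K$ with probability $q_0$. Let $P_{n,q}$ be the law of (2.1). It is stationary and $(n^2+K)$-dependent, and it has independent components.

Compare it with the reference sequence for which $q_i(w)=q$ when $w\le f_i(y_0)$ and $q_i(w)=q_0$ otherwise. By Lemma 5.2, the point processes have the same law on every time strip of length $y_0$. This deals with the margins, and with (5.6) for $m<y_0-K$. For $m\ge y_0-K$, the bound $G_i(w)\ge\mu_{q_0}w/(1+\varepsilon)$ and (5.7) give

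$$w_i(\tau_iT(m)/m)\le f_i(m+K).$$

The set (5.6) with $z=T(m)\tau$ is then contained in a rectangle of Lemma 5.2(b).

The two sequences therefore agree on $(m,T(m)\tau)$ for every $m$. Since $T(m)\to\infty$, they have the same functions $\ell$ and $\tilde\ell$. Since $T\ge1$, all the quantities in (H) also coincide. Hence $P_{n,q}\in\mathcal P$ and $\theta(\tau)=1/\mu_q$.

Let $M$ be the number of families, over all components, that meet the time interval $(-K,n]$. By Lemma 5.2(d),

$$\mathbb EM\le(1+o(1))\,\nu_n\sum_ic_i.$$

Reveal to the statistician these families, their marks, and all the marked points at larger levels. This determines the sample. Only the $M$ family marks have a law depending on $q$, and they are independent given the rest. The Fisher information of the enlarged experiment is thus $\mathbb EM/(q(1-q))$.

Let $\pi$ be a smooth probability density on $I$, vanishing at the endpoints, with $\int(\pi')^2/\pi<\infty$. The van Trees inequality [4], applied to the parameter $1/\mu_q$, gives for every estimator

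$$\int\mathbb E_{n,q}(\hat\theta_n-1/\mu_q)^2\,\pi(q)\,dq\ge\frac{\big(\int(K-1)\mu_q^{-2}\pi(q)\,dq\big)^2}{\mathbb EM\int\frac{\pi(q)}{q(1-q)}\,dq+\int(\pi')^2/\pi}.$$

Multiply by $\nu_n$, let $n\to\infty$, and then shrink the support of $\pi$ to $q_0$. The lower limit in (4.3) is at least

$$\frac{(K-1)^2q_0(1-q_0)}{\mu_{q_0}^4\sum_ic_i}=\frac{\sigma_{q_0}^2}{(1+\varepsilon)^2}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,\sigma^2.$$

Letting $\varepsilon\to0$ completes the proof of Theorem 4.3. □

**Proof of Theorem 4.1.** Take $K=2$. We divide the levels into bands $(v_{b+1},v_b]$, $b\ge1$, and apply Lemma 5.2 in each band with the constant function $S_b=b+2$. Put $v_1=1$ and $n_0=0$. Given $v_b$, put $\delta_b=2^{-b-2}v_b/S_b$. Choose an integer $n_b>n_{b-1}$ such that

$$n_b\ge2S_b/v_b,\qquad a_{n_b}\le\delta_b/b,$$

and set $v_{b+1}=v_b/(b(n_b+1))$.

For a sequence $\epsilon\in\{0,1\}^{\mathbb N}$, put $q^{(b)}=1/2+\sum_{j\le b}\epsilon_j\delta_j$ and $q=\lim_bq^{(b)}<1$. In band $b$, use Lemma 5.2 with $S=S_b$, $y_0=S_b/v_b$, $n=n_b$ and $L=n_b+1$, and delete the points of level at most $v_{b+1}$. Give each family the mark $2$ with probability $q^{(b)}$. At levels above $1$, use a Poisson process with Lebesgue intensity and mark probability $1/2$. Take all bands and components independent, and let $P_\epsilon$ be the law of (2.1).

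Each band is stationary with a finite range of dependence, so it is mixing in the sense of ergodic theory. This property passes to countable products and to factors. Hence $P_\epsilon$ is ergodic.

*Proof of (i) and (ii).* We have $|q^{(b)}-q|\le\sum_{j>b}\delta_j\le v_{b+1}$. The same mark probabilities therefore define a reference sequence with parameter $q$. By Lemma 5.2, band $b$ has the reference law on $(-1,m]\times(0,w)$ whenever

$$(m+1)\min(w,v_b)\le S_b.$$

This holds for $m=1$ and $w=\infty$, so the margins coincide. For $m\ge2$, it holds with $w=w_i(1/m)\le1/(m-1)$, because $S_b\ge3$. Thus the sequences agree on $(m,\mathbf 1)$ for every $m$.

For any fixed $z$, the product $(m+1)w_i(z_i/m)$ stays bounded as $m\to\infty$, while the smallest index of a band meeting (5.6) tends to infinity. The sequences therefore also agree on $(m,z)$ for all large $m$.

Proposition 2.1 now gives (ii), (C1), (C3)(ii), and the two inequalities in (C2) for all $\rho$ and $\omega$. If $n=o(r_n^3)$, then $\sqrt{k_n}/r_n\to0$, which gives (C3)(i). The last requirement of (C2) holds with $l_n=\lceil r_n^{1/\rho}\rceil$ and any admissible $\omega\ge2\rho$.

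*Proof of (iii).* Let $\epsilon$ and $\epsilon'$ differ only in position $b$. The first $n_b$ observations depend only on points with times in $(-1,n_b]$. The expected number of such points in the bands beyond $b$ is $d(n_b+1)v_{b+1}\le d/b$. By Lemma 5.2(d), the expected number of families of band $b$ meeting this interval is at most $6dS_b$.

Couple the two constructions using the same unmarked points, and the same marks at levels above $v_b$. Couple the marks of each family in band $b$ so that they differ with probability $\delta_b$. The two samples of size $n_b$ then differ with probability at most $d/b+6dS_b\delta_b$, which tends to zero.

The two values of $\theta(\tau)=1/(1+q)$ differ by at least $\delta_b/4$. Hence the probabilities of an error of at least $\delta_b/8$ under the two laws add up to at least $1-o(1)$, uniformly in the other coordinates of $\epsilon$. Averaging over independent fair bits gives

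$$\int P_\epsilon\big(|\hat\theta_{n_b}-\theta(\tau)|\ge\delta_b/8\big)\,d\epsilon\ge\tfrac12-o(1).$$

By Fatou's lemma for upper limits, there is an $\epsilon$ for which the integrand has upper limit at least $1/2$. Since $\delta_b\ge b\,a_{n_b}$, assertion (iii) follows. □

## 6. Discussion

For the mixing conditions considered here, the range of thresholds determines the attainable accuracy. Under the assumptions of Theorem 4.3, the limit does not depend on the mixing exponent $\omega>p/(p-2)$ or on the moment order $p>2$. The examples in the lower bound even have bounded clusters and, within the horizon, mixing coefficients that vanish beyond a fixed lag.

Theorem 4.3 concerns the worst case over $\mathcal P$, with $d$ and $\tau$ fixed and $T$ known. It does not assert that $\theta_n^*$ is efficient at each individual law. Nor do we claim that $\theta_n^*$ is asymptotically normal, since the proof only uses pairwise asymptotic independence of its segments. It would be interesting to know whether any of the gain from $T(n)$ to $\nu_n$ survives if a Gaussian limit is required throughout the class.

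## Appendix A. Proof of Proposition 2.1

The vector $X_t$ depends only on points with times in $(t-K,t]$. Hence the mixing coefficients vanish for $l\ge K$.

Since $w\le G_i(w)=\mu_qw+O(w^2)$, we have $w_i(v)=v/\mu_q+O(v^2)$ for $v\le1/2$. The constants in the error terms depend only on $d$ and $K$. The bounds on the bias and variance are trivial for $m=1$, so let $m\ge2$ and $x\in[0,1]^d$.

A point with mark $\kappa$ covers one of $1,\dots,m$ exactly when its time lies in $(1-\kappa,m]$. Therefore

$$-\ln P(N_m(x)=0)=\sum_{i=1}^d\int_0^{w_i(x_i/m)}(m+(K-1)q_i(w))\,dw=\frac{|x|}{\mu_q}+O(1/m).$$

Also, $\mathbb EN_m(x)=m(1-\prod_i(1-x_i/m))=|x|+O(1/m)$. The same calculations give the limits for every fixed $x\in[0,\infty)^d$. This identifies $\tilde\ell$ and $\theta$ and proves the bias bound.

The variable $|N_m(x)-N_m(x')|$ is at most the number of $t\le m$ at which exactly one of $E_t(x/m)$ and $E_t(x'/m)$ occurs. Splitting the times into residue classes modulo $K$ writes this number as a sum of $K$ binomial variables, each with mean at most $|x-x'|\le d$. The $\rho$th moment of such a variable is at most $c(\rho,d)$ times its mean. This proves the moment bound.

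Call a point of $\Xi_i$ *relevant* if its level is below $w_i(x_i/m)$. Let $1\le h<K$. If $E_0(x/m)$ and $E_h(x/m)$ both occur, then either one relevant point covers both times, or two distinct relevant points cover one each. Taking expected numbers of points and of pairs gives

$$P(E_0(x/m)\cap E_h(x/m))\le\frac{(K-h)q|x|}{\mu_qm}+O(m^{-2}).$$

It follows that

$$\operatorname{Var}N_m(x)\le|x|\Big(1+\frac{K(K-1)q}{\mu_q}\Big)+O(1/m).$$

This is the stated bound, since $\mu_q+K(K-1)q=\mu_q^2+(K-1)^2q(1-q)$.

It remains to check (C1). Because the sequence is $(K-1)$-dependent, $\Delta$ holds and every sequence $h_m\to\infty$ with $h_m=o(m)$ is separating. Fix $x,x'$ and define relevant points using $z=x\vee x'$. The number of relevant points covering one of $1,\dots,h_m$ is Poisson with mean $O(h_m/m)$. Given that it is positive, with probability tending to one there is exactly one such point, and all the times that it covers lie in this interval.

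In the limit, this point belongs to component $i$ with probability $z_i/|z|$. Its rescaled level $m(1-e^{-G_i(w)})$ is then uniform on $(0,z_i)$, and independently its mark is $K$ with probability $q$. These variables determine the three counts in (C1), which therefore converge in distribution. □
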